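# A SHARP CONVERGENCE TEST AND EXACT RATES FOR THE PLANT PROPAGATION ALGORITHM AT REGULAR MINIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brahimi, Salhi and Ourbih-Tari proposed a threshold $D$ for the maximum runner length $R$ of the Plant Propagation Algorithm (PPA), above which it converges from every starting point. This paper analyses the full population algorithm, started at random, on a compact subset of $\mathbb R^n$. We first prove a necessary and sufficient integral test for almost sure global convergence of a class of elitist algorithms. It covers every $R$, including $R=D$, provided the levels at which the search can stall are regular, as they are when all minima are interior and nondegenerate. We then derive the test for PPA and determine its speed. For Morse functions with interior minima on a convex domain, $n\ge2$, and under a nondegenerate contact condition, the expected time to come within $\varepsilon$ of a global minimum has exact order $\varepsilon^{-1}+(R-D)^{-(n+1)/2}$ for bounded $R>D>0$. When PPA converges to a unique, interior, asymptotically homogeneous minimum, the population at time $t$, magnified by $t$ about that minimum, has a limit law.

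**Mathematics Subject Classification.** 90C26, 90C59, 60J20.

**Keywords.** Plant propagation algorithm, random search, global convergence, integral test, limit law.

## 1. Introduction

Many heuristics for global optimization keep a population of points, perturb them at random and retain the best results. If every perturbation can reach the whole search space, convergence is usually easy to prove. If perturbations are bounded, it depends on the geometry of the objective function. The Plant Propagation Algorithm (Salhi and Fraga [9]) is of the second kind. We study it on the problem

$$f^*=\min_{x\in\Omega}f(x),\tag{1.1}$$

where $f$ is continuous and the nonempty compact set $\Omega\subset\mathbb R^n$ is the closure of its interior.

Sufficient conditions for the convergence of random search are classical (Solis and Wets [10]). Necessary and sufficient ones are known for finite spaces (He *et al.* [8]), and convergence to critical points has been analysed for the (1+1) evolution strategy (Glasmachers [5]). Rates for monotone search with a fixed step law have also been estimated (Tikhomirov [12]).

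The closest work is (Brahimi *et al.* [2]); see also the later discussion of PPA in (Sulaiman *et al.* [11]). Theorem 4.6 of [2] states that PPA converges from every starting point if and only if $R>D$. There, $D$ is the largest distance from a non-global strict local minimum to the set of better points. The argument follows one plant at a time, with steps uniform in a ball of radius $R$.

This leaves two questions open. First, necessity is obtained by starting exactly at a local minimum, which has probability zero under the random initialization that PPA uses. What PPA does when $R\le D$ is therefore undecided. Second, nothing is said about speed. We obtain the following results for the interacting population.

1. When the relevant levels of $f$ are regular (Definition 4.4), an integral test decides almost sure convergence from a random start, for every $R$ (Theorems 4.9 and 4.11). Both outcomes occur at $R=D$. In dimension one, the true threshold can be smaller than $D$ by an arbitrarily large factor.
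2. For Morse problems with simple contact (Definition 4.10) and $n\ge2$, the expected running time has exact order $\varepsilon^{-1}+(R-D)^{-(n+1)/2}$ for bounded $R>D>0$ (Theorem 5.1).
3. If PPA converges to a unique, interior, asymptotically homogeneous minimum, its distance to that minimum has order $1/t$ in every dimension, and the rescaled population has a limit law (Theorem 5.2). Steps uniform in a ball cannot do better than $t^{-1/n}$.

To our knowledge these results are new. Several ideas behind them are not. The form of the test is modelled on Wiener's test in potential theory. Divergence criteria for escape are familiar in simulated annealing (Hajek [7]; Wang and Zhu [13]). Lemma 4.6 is a fitness-level argument (Droste *et al.* [3]). The use of a normalized Markov chain and the comparison with a homogeneous model come from the theory of evolution strategies (Auger and Hansen [1]; Gissler [4]).

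Section 2 recalls PPA, and Section 3 places it in a larger class. Section 4 proves the general convergence theorem and deduces the one for PPA. Section 5 treats rates, Section 6 gives examples, and Section 7 concludes.

## 2. The Plant Propagation Algorithm

We consider Algorithm 2 of [2], writing $m$ for the population size and $R$ for $R_{\max}$. The other parameters are $\alpha\in(0,1)$ and an integer $n_{\max}\ge1$. In a population $\{x_1,\dots,x_m\}$, plant $i$ has fitness

$$N_i=(1-\alpha)\frac{\max_jf(x_j)-f(x_i)}{\max_jf(x_j)-\min_jf(x_j)}.\tag{2.1}$$

It sends $n_i=\max\{1,\lceil n_{\max}N_i\zeta'\rceil\}$ runners, each landing at a point

$$y=x_i+(1-N_i)R\,\zeta S.\tag{2.2}$$

Here $\zeta,\zeta'$ are uniform on $(0,1)$, $S$ is uniform on the unit sphere, and all draws are independent.

**Algorithm 1.** PPA

```
Draw the m plants of P_0 independently and uniformly in Ω;
For t = 0, 1, 2, ... Do
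    Compute the fitness of each plant of P_t by (2.1);
    Draw its runners by (2.2) and discard those outside Ω;
    Let P_{t+1} be the m best points among plants and runners;
Endfor
```

We add two conventions: $N_i=0$ when all plants have the same value, and existing plants are preferred to runners of equal value.

## 3. Variants of PPA

Let $0<\beta\le n$, and let $\omega$ be the area of the unit sphere ($\omega=2$ if $n=1$). An algorithm belongs to the class $\mathcal A(\beta,R)$ if it selects as Algorithm 1 does and generates runners as follows.

(1) In each generation, plant $i$ receives a number $n_i\in\{1,\dots,n_{\max}\}$ and a radius $R_i\in[\alpha R,R]$. These may depend on the past and on auxiliary randomness. Plants with the largest value of $f$, called *worst* plants, receive $R_i=R$.

(2) Given the past and these choices, all runners are independent. The $n_i$ runners of plant $i$ have density

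$$\frac{\beta}{\omega R_i^{\beta}}\,|y-x_i|^{\beta-n}\,\mathbf 1\{|y-x_i|<R_i\}.\tag{3.1}$$

PPA belongs to $\mathcal A(1,R)$. The search with uniform steps used in the proofs of [2] belongs to $\mathcal A(n,R)$.

We write $\lambda$ for Lebesgue measure and $B(x,s)$ for an open ball. Positive constants $c,C$ may depend on the problem and the parameters, and may change from line to line. The notation $a\asymp b$ means $cb\le a\le Cb$. Among sets of given volume, the integral of $|y-x_i|^{\beta-n}$ is largest for a ball centred at $x_i$. Hence, given everything drawn before it,

$$\Pr(\text{a given runner lands in }A)\le C\lambda(A)^{\beta/n}.\tag{3.2}$$

*Generation $t$* is the passage from $P_t$ to $P_{t+1}$. Let $b_t$ and $h_t$ be the least and largest values of $f$ on $P_t$. Both are nonincreasing. Once $m$ feasible points of value at most $a$ have been generated, $h_t\le a$. We say that the algorithm *converges* if $b_t\to f^*$ almost surely.

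## 4. Convergence analysis

We first locate the possible limits of the population. We then decide which of them can hold it forever.

**Definition 4.1.** Let $M_{\rm glo}$ be the set of global minima. Put

$$C_x=\{y\in\Omega:f(y)<f(x)\},\qquad g(x)=d(x,C_x),\qquad D=\sup_{x\in\Omega\setminus M_{\rm glo}}g(x),$$

with $d(x,\emptyset)=\infty$ and $\sup\emptyset=0$. Thus $g(x)>0$ exactly when $x$ is a local minimum, strict or not.

**Lemma 4.2.** *For an algorithm in $\mathcal A(\beta,R)$ and any initial population, the following hold almost surely. The sequences $b_t$ and $h_t$ have a common limit $h_\infty$. Every accumulation point of plants, as $t\to\infty$, is a local minimum of value $h_\infty$. Every accumulation point $x$ of worst plants satisfies $g(x)\ge R$.*

*Proof.* Let $h_\infty=\lim h_t$. Take balls $B_1$ and $B_2\subset\Omega$, with rational centres and radii, such that $|x-y|<\alpha R$ on $B_1\times B_2$. Whenever $P_t$ meets $B_1$, a runner lands in $B_2$ with conditional probability bounded below. By the conditional Borel–Cantelli lemma, if $P_t$ meets $B_1$ infinitely often, then infinitely many runners land in $B_2$, so $h_\infty\le\sup_{B_2}f$. Almost surely this holds for all such pairs.

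Let $x$ be an accumulation point of plants. Since interior points are dense in $\Omega$, we obtain $f(y)\ge h_\infty$ on $\Omega\cap B(x,\alpha R)$. Also $f(x)\le h_\infty$. So $x$ is a local minimum of value $h_\infty$. Applying this to best plants gives $b_t\to h_\infty$. For worst plants the same argument works with $R$ in place of $\alpha R$. □

**Proposition 4.3.** *An algorithm in $\mathcal A(\beta,R)$ converges from every initial population if and only if $g(x)<R$ for all $x\in\Omega\setminus M_{\rm glo}$.*

*Proof.* Sufficiency follows from Lemma 4.2. If $g(x)\ge R$, the population made of $m$ copies of $x$ never changes. □

This is the statement of [2] with two necessary adjustments. Non-strict local minima must be counted, as $\min\{|x|,1\}$ on a long interval shows. Some compactness is also needed. On $\mathbb R$, the function $\min\{x^2,1+e^{-x^2}\}$ has no non-global local minimum, yet a population started in $(R+2,\infty)$ stays there. Compact sublevel sets would suffice for the proposition.

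We now turn to random starts.

**Definition 4.4.** Let $Z$ be the set of local minima of value $\ell$, and let $\rho(x)=d(x,Z)$. The level $\ell$ is *regular* if:

(1) $Z$ is finite and nonempty;

(2) $Z$ lies in the interior of $\Omega$, or $\Omega$ is convex;

(3) there are $K\ge1$ and $r>0$ such that, for all $x,x'$ in $U=\{x\in\Omega:\rho(x)<r\}$,

$$f(x')\le f(x)\ \Longrightarrow\ \rho(x')\le K\rho(x).\tag{4.1}$$

Condition (3) holds whenever $f-\ell\asymp\rho^\nu$ near $Z$ for some $\nu>0$. It requires no smoothness and is preserved by strictly increasing transformations of $f$. It implies that $f>\ell$ on $U\setminus Z$.

Fix a regular level. Decrease $r$ so that $2r<\alpha R$ and the balls $B(z,2r)$, $z\in Z$, are disjoint. In the interior case, also make these balls lie in $\Omega$. In both cases

$$\lambda(\Omega\cap B(x,s))\ge cs^n\qquad(x\in U,\ 0<s\le r).\tag{4.2}$$

We call $\Omega\cap B(z,r)$ the *well* of $z$. For $0<s<r$ put

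$$W(s)=\{x\in\Omega:\rho(x)\le s\},\qquad \phi(s)=\max_{W(s)}f.$$

Then $\phi(s)\downarrow\ell$ as $s\downarrow0$, and (4.1) gives

$$x\in U,\ f(x)\le\phi(s)\ \Longrightarrow\ \rho(x)\le Ks.\tag{4.3}$$

**Definition 4.5.** For $z\in Z$ let

$$E_z(s)=\{y\in\Omega\setminus U:\ |y-z|<R+s,\ f(y)<\phi(s)\},\qquad v_z(s)=\lambda(E_z(s)).$$

The minimum $z$ *leaks* if

$$\int_0^r\frac{v_z(s)}{s^{\beta+1}}\,ds=\infty.\tag{4.4}$$

If $\beta<n$, the *clusters* of the level are the singletons of $Z$. If $\beta=n$, they are the connected components of the graph on $Z$ that joins $z,z'$ when $|z-z'|\le R$.

By (4.3), decreasing $r$ does not change $E_z(s)$ for small $s$, so leaking does not depend on $r$. Since $v_z$ is nondecreasing, (4.4) is equivalent to $\sum_k s_k^{-\beta}v_z(s_k)=\infty$ for any geometric sequence $s_k\downarrow0$.

If $g(z)<R$, then $z$ leaks, because every $E_z(s)$ contains $C_z\cap B(z,R)$, which has positive volume. If $g(z)>R$, then $E_z(s)$ is empty for small $s$. Otherwise, letting $s\to0$ would give $y\in\Omega\setminus U$ with $|y-z|\le R$ and $f(y)\le\ell$. Such a point is outside $\overline{C_z}$, so it is a local minimum of value $\ell$, contradicting $Z\subset U$.

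The next three lemmas hold for any initial population, random or not. Set

$$\tau=\inf\{t:P_t\not\subset U\},\qquad \sigma(s)=\inf\{t:h_t\le\phi(s)\}.$$

Put $a_k=2^{-k}r$, $\sigma_0=0$, and $\sigma_k=\sigma(a_k)$ for $k\ge1$. *Stage $k$* consists of the generations $\sigma_k\le t<\sigma_{k+1}\wedge\tau$.

**Lemma 4.6.** *For $0<s<r$,*

$$\mathbb E\,\#\{t<\sigma(s):P_t\cap U\ne\emptyset\}\le Cs^{-\beta}.$$

*In particular, $\mathbb E[\sigma(s)\wedge\tau]\le Cs^{-\beta}$, and stage $k$ has mean length at most $Ca_k^{-\beta}$.*

*Proof.* Suppose that $\sigma_k\le t<\sigma_{k+1}$ and that a plant $x\in P_t$ lies in the well of $z$. Then $|x-z|\le Ka_k$, by (4.3) if $k\ge1$ and trivially if $k=0$. Every point of $\Omega\cap B(z,a_{k+1})$ is within $\min\{2r,2Ka_k\}$ of $x$. By (3.1) and (4.2), a runner of $x$ lands in $W(a_{k+1})$ with probability at least $ca_k^\beta$.

After $m$ such landings, time $\sigma_{k+1}$ has been reached. So the expected number of these generations is at most $m/(ca_k^\beta)$. Choose $j$ with $a_j\le s<a_{j-1}$ and sum over $k<j$. □

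An *exit from $z$* is the selection of a runner that starts in the well of $z$ and lands outside $U$. A *transfer* is the selection of a runner that goes from a well of one cluster to a well of another.

**Lemma 4.7.** *Let $k$ be large. In each generation of stage $k$, an exit from $z$ has conditional probability at most $Cv_z(Ka_k)$. A transfer has conditional probability at most $Ca_k^n$, and is impossible if $\beta=n$. Consequently, the expected number of transfers in stages $k\ge j$ tends to $0$ as $j\to\infty$.*

*Proof.* In stage $k$, all plants lie in $W(Ka_k)$, and every selected runner has value less than $\phi(a_k)$. A runner making an exit from $z$ therefore lands in $E_z(Ka_k)$. One making a transfer lands in $W(Ka_k)$, by (4.3). In both cases it travels at least $r/2$, and (3.1) is bounded at such distances. This gives the two bounds.

If $\beta=n$, distinct clusters are more than $R$ apart, which excludes transfers for large $k$. If $\beta<n$, Lemma 4.6 bounds the expected number of transfers by $C\sum_{k\ge j}a_k^{n-\beta}$. □

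The converse estimate needs more care. Only a worst plant is guaranteed the full radius, and it must stand on the correct side of the minimum. Put

$$K_1=3K^2,\qquad\theta=(4K_1)^{-|Z|}.$$

**Lemma 4.8.** *Let $\Gamma$ be a cluster, $z^*\in\Gamma$ and $L\ge1$. There is $c_L>0$ such that the following holds for all small $s$. Suppose that, at a stopping time $t<\tau$,*

- *$h_t\le\phi(Ls)$,*
- *some plant lies in a well of $\Gamma$, and*
- *no plant lies in $W(K_1s)$.*

*Then the conditional probability that $\tau$ is finite and $\tau\le\sigma(\theta s)$ is at least*

$$c_L\min\{1,\ s^{-\beta}v_{z^*}(\theta s)\}.$$

*Proof.* We prescribe a bounded number of successive changes of the population. If the population leaves $U$ along the way, we stop and count this as a success.

*One move.* Before $\tau$, any runner selected in $U$ lies in $H=W(KLs)$. By (3.2), the probability that some runner of a generation lands in $H$ is at most $p'=C_Ls^\beta$. We take $s$ so small that $p'\le1/2$.

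Let $A\subset\Omega$ be a set on which $f$ is below the current worst value. Suppose that, as long as the population is unchanged, the first runner of a specified plant lands in $A$ with probability at least $p>0$. Call a generation *good* if this runner lands in $A$ and no other runner lands in $H$. By independence, this has probability at least $p/2$.

Consider the first generation which is good, or takes the population out of $U$, or has a runner in $H$. The population is unchanged until then. In each generation, one of the first two alternatives occurs with probability at least $p/2$, and the third alone with probability at most $p'$. So one of the first two ends the wait with probability at least

$$\frac{p}{p+2p'}\ge c_L\min\{1,ps^{-\beta}\}.\tag{4.5}$$

In that case, either the population leaves $U$, or its only change is that a point of $A$ replaces a worst plant. We call this a *move to $A$*.

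*Gathering.* Let $\theta s\le a\le s$. Suppose that some plant is in the well of $z$ and none is in $W(K_1a)$. For $y\in\Omega$ with $|y-z|\ge r$, write $u(y)=(y-z)/|y-z|$. Let $u$ be one of these directions, and put

$$A=\Omega\cap B(z+2Kau,\ Ka/2).$$

Its centre lies in $\Omega$ by Definition 4.4(2), so $\lambda(A)\ge ca^n$. On $A$ we have $Ka<\rho<3Ka$. By (4.1), every point of $A$ is better than every current plant. By (4.3), $f>\phi(a)$ on $A$.

Make $m$ moves to $A$. Use the given plant for the first, and the first plant placed in $A$ for the others. All distances involved are at most $C_Ls$, so each move has $p\ge c_Ls^\beta$. Thus, with probability at least $c_L$, the population leaves $U$ or ends up entirely in $A$.

Now let $x\in A$, and let $y\in\Omega$ satisfy $r\le|y-z|<R+a$ and $|u(y)-u|\le1/4$. Then

$$|y-x|\le|y-z-2Ka\,u(y)|+\frac{Ka}2+\frac{Ka}2=|y-z|-Ka<R.\tag{4.6}$$

After gathering, a runner of a worst plant therefore has density at least $\beta/(\omega R^n)$ at every such $y$.

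*Changing wells.* This step is needed only if $\beta=n$. In the situation above, let $z'\in Z$ satisfy $0<|z'-z|\le R$, and gather with $u=u(z')$. Put

$$A'=\Omega\cap B(z'-au/2,\ a/4).$$

Then $\lambda(A')\ge ca^n=ca^\beta$, and on $A'$ we have $a/4<\rho<a$ and $f\le\phi(a)$. For small $s$, (4.6) applies to all of $A'$. So a move to $A'$ succeeds with probability at least $c_L$. Afterwards there is a plant in the well of $z'$, and none in $W(K_1a')$, where $a'=a/(4K_1)$.

*Leaving.* After at most $|Z|-1$ changes of well, there is a plant in the well of $z^*$, and none in $W(K_1a)$ for $a=\theta s$. We may assume $v_{z^*}(a)>0$. Fix a finite Borel partition of the unit sphere into sets of diameter at most $1/4$. For one of them, the points of $E_{z^*}(a)$ whose direction from $z^*$ lies in it form a set $E'$ with $\lambda(E')\ge cv_{z^*}(a)$.

Gather in the direction of a point of $E'$. By (4.6), a move to $E'$ then has $p\ge cv_{z^*}(a)$, and it takes the population out of $U$.

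Multiplying the bounds (4.5) gives the stated probability. Throughout the construction, until the population leaves $U$, all plants satisfy $\rho>K\theta s$. By (4.3), $\tau\le\sigma(\theta s)$. □

We can now prove the general convergence theorem.

**Theorem 4.9.** *Consider an algorithm in $\mathcal A(\beta,R)$ whose initial plants are independent and uniform in $\Omega$. Suppose that every level in*

$$\mathcal L=\{f(x):x\in\Omega\setminus M_{\rm glo},\ g(x)\ge R\}$$

*is regular. Then the algorithm converges if and only if every cluster of every level in $\mathcal L$ contains a leaking minimum. If a cluster contains none, then with positive probability the distance of every plant to that cluster tends to zero.*

*Proof.* Almost surely, no plant ever lies in a given finite set $Z$. For a regular level $\ell$ we therefore have $h_t>\ell$ for all $t<\tau$, and the stages exhaust the generations before $\tau$.

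*Necessity.* Let $\Gamma$ be a cluster with no leaking minimum, and let $z_0\in\Gamma$. With positive probability $P_0\subset B(z_0,a_j)$. Condition on this event, so that $\sigma_j=0$.

The population can leave the wells of $\Gamma$ only by a transfer or by an exit from some $z\in\Gamma$. By Lemmas 4.6 and 4.7, this has probability at most

$$o(1)+C\sum_{z\in\Gamma}\sum_{k\ge j}a_k^{-\beta}v_z(Ka_k)\qquad(j\to\infty),$$

which is less than $1/2$ for large $j$. If the population never leaves these wells, then all $\sigma_k$ are finite by Lemma 4.6. By (4.3), it converges to $\Gamma$.

*Sufficiency.* Suppose that every cluster contains a leaking minimum, but $\Pr(h_\infty>f^*)>0$. On this event $h_\infty\in\mathcal L$, by Lemma 4.2. Each regular level contains a strict local minimum, and there are only countably many of those. Hence $\Pr(h_\infty=\ell)>0$ for some fixed $\ell\in\mathcal L$.

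When $h_\infty=\ell$, Lemma 4.2 shows that $P_t\subset U$ for all large $t$. So there is a deterministic $t_0$ such that, with positive probability, $P_t\subset U$ for all $t\ge t_0$. Condition on $P_{t_0}\subset U$ and restart the clock at $t_0$. We now have $P_0\subset U\setminus Z$ and $\Pr(\tau=\infty)>0$.

On $\{\tau=\infty\}$ there are finitely many transfers, by Lemmas 4.6 and 4.7. After the last one, the nonempty set of clusters with an occupied well can only shrink. So there are a cluster $\Gamma$ and an event $G\subset\{\tau=\infty\}$, of probability $\delta>0$, on which a well of $\Gamma$ is occupied at all large times. On $G$, the time $\sigma(s)$ is finite and tends to infinity as $s\to0$.

Fix $L\ge1$. By (3.2) and Lemma 4.6, the probability that a plant lies in $W(K_1s)$ at time $\sigma(Ls)\wedge\tau$ is at most

$$\Pr(P_0\cap W(K_1s)\ne\emptyset)+Cs^\beta\,\mathbb E[\sigma(Ls)\wedge\tau]\le o(1)+CL^{-\beta}$$

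as $s\to0$, where $C$ does not depend on $L$. Choose $L$ with $CL^{-\beta}<\delta/4$. For all small $s$, the hypotheses of Lemma 4.8 then hold at time $\sigma(Ls)$ with probability at least $\delta/2$. Taking a leaking $z^*\in\Gamma$, we obtain

$$\Pr\big(\sigma(Ls)<\tau\le\sigma(\theta s),\ \tau<\infty\big)\ge \frac{\delta c_L}{2}\min\{1,\ s^{-\beta}v_{z^*}(\theta s)\}.$$

For $s=s_k=(\theta/L)^k$ the events on the left are disjoint, because $Ls_{k+1}=\theta s_k$. The right sides have infinite sum, because $z^*$ leaks. This is a contradiction. □

Note that the criterion does not involve $m$, $\alpha$, $n_{\max}$ or the rule that allocates runners. For PPA on smooth functions it takes a simpler form.

**Definition 4.10.** Problem (1.1) is a *Morse problem* if $\Omega$ is convex, $f$ is $C^2$ near $\Omega$, all critical points in $\Omega$ are nondegenerate, and all local minima of $f$ on $\Omega$ are interior points.

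A non-global local minimum $z$ has *simple contact* if the sphere $|y-z|=g(z)$ meets $\overline{C_z}$ in finitely many points, each of which is interior to $\Omega$, non-critical for $f$, and a nondegenerate local minimum of the restriction of $f$ to the sphere.

At such a contact point $z+g(z)u_0$, the radial derivative of $f$ is negative. By the implicit function theorem, $C_z$ is locally $\{z+\varrho u:|u|=1,\ \varrho>\psi(u)\}$, with $\psi(u)-g(z)\asymp|u-u_0|^2$. Integration in polar coordinates gives

$$\lambda\big(C_z\cap B(z,g(z)+s)\big)\asymp s^{(n+1)/2}\qquad(s\downarrow0).\tag{4.7}$$

**Theorem 4.11.** *Apply Algorithm 1 to a Morse problem.*

(1) *If $n\ge2$, it converges if and only if, with $1/0=\infty$,*

$$\int_{C_z}\frac{dy}{(|y-z|-R)_+}=\infty\quad\text{for every non-global local minimum }z.\tag{4.8}$$

*In particular, it fails with positive probability if $R<D$. It also fails with positive probability at $R=D$ if some local minimum with $g(z)=D$ has simple contact.*

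(2) *If $n=1$, it converges if and only if every non-global local minimum is joined to one with $g(z)\le R$ by a chain, possibly trivial, of local minima of equal value with consecutive distances at most $R$.*

*Proof.* There are finitely many critical points. Every level containing a local minimum is regular, with $\phi(s)\le\ell+Cs^2$. We apply Theorem 4.9 with $\beta=1$. Minima with $g(z)<R$ satisfy both stated conditions automatically, so levels outside $\mathcal L$ play no role.

Let $n\ge2$, so that clusters are singletons. For small $a$ we claim that

$$\lambda\{x\in\Omega:\ell\le f(x)\le\ell+a\}\le Ca\log(1/a).$$

Outside fixed small balls around the critical points, the gradient is bounded below and the volume is $O(a)$. The ball of radius $\sqrt a$ around a critical point $w$ contributes $O(a^{n/2})$. What remains is covered by $O(\log(1/a))$ annuli $\varrho\le|x-w|\le2\varrho$. The functions $\varrho^{-2}(f(w+\varrho x)-f(w))$ have gradients uniformly bounded below and uniformly bounded second derivatives on $1/2\le|x|\le3$. So each annulus contributes $O(\varrho^{n}a/\varrho^2)=O(a)$. This proves the claim.

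It follows that

$$0\le v_z(s)-\lambda\big(C_z\cap B(z,R+s)\big)\le Cs^2\log(1/s).\tag{4.9}$$

Thus $z$ leaks if and only if $\int_0^1s^{-2}\lambda(C_z\cap B(z,R+s))\,ds=\infty$. By Tonelli's theorem, this is the condition in (4.8). The integral is finite when $g(z)>R$. By (4.7), it is also finite when $g(z)=R$ and $z$ has simple contact.

Let $n=1$, so that $\beta=n$. The set $C_z$ is a finite union of intervals of positive length. If $g(z)\le R$, then $v_z(s)\ge s$ for small $s$, and $z$ leaks. If $g(z)>R$, it does not. The definition of clusters gives (2). □

## 5. Rate analysis

We first determine the cost of running PPA just above the threshold. Let $T_\varepsilon$ be the first time at which a plant is within distance $\varepsilon$ of $M_{\rm glo}$.

**Theorem 5.1.** *Apply Algorithm 1 to a Morse problem with $n\ge2$ and $D>0$. Suppose that every local minimum with $g(z)=D$ has simple contact. Fix $R_1>D$. Then*

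$$\mathbb E\,T_\varepsilon\asymp\frac1\varepsilon+\frac1{(R-D)^{(n+1)/2}},$$

*uniformly over $R\in(D,R_1]$ and all sufficiently small $\varepsilon$.*

*Proof.* Put $\eta=R-D$ and $\gamma=(n+1)/2\ge3/2$. Choose the wells of all levels with $2r<\alpha D$. The constants in (3.2), (4.9) and Lemmas 4.6 and 4.7 are then uniform for $R\in[D,R_1]$.

*Lower bound.* By (3.2), $\Pr(T_\varepsilon\le t)\le C\varepsilon^n+Ct\varepsilon$. Hence $\mathbb ET_\varepsilon\ge c/\varepsilon$.

Next take $z$ with $g(z)=D$. By (4.7) and (4.9), $v_z(s)\le C\eta^\gamma+Cs^{3/2}$. Given $P_0\subset B(z,a_j)$, Lemmas 4.6 and 4.7 bound the probability of leaving the well of $z$ by time $t$ by

$$C\eta^\gamma t+C\sum_{k\ge j}\big(a_k^{1/2}+a_k^{n-1}\big).$$

Fix a large $j$, independent of $R$, for which the second term is at most $1/4$. With probability bounded below, the population then starts in this well and stays there up to time $c\eta^{-\gamma}$. The well is at positive distance from $M_{\rm glo}$, so $\mathbb ET_\varepsilon\ge c\eta^{-\gamma}$.

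*Upper bound.* We count the generations before $T_\varepsilon$ according to the position of a best plant.

Let $F$ be the complement in $\Omega$ of the wells of all levels. It is compact and contains no local minimum. For each $x\in F$ there is a ball in $\Omega\cap B(x,\alpha D/2)$ on which $\sup f<f(x)$, and the same ball serves all points close to $x$. By compactness, a best plant in $F$ lowers $b_t$ by a fixed amount with probability bounded below. These generations therefore have bounded expected number.

Now let the best plant lie in the set $U$ of a level $\ell>f^*$, so that $b_t\ge\ell$. Put $s=c_0\eta$, where $c_0\le1/(2K)$ is a small constant. By Lemma 4.6, such generations with $t<\sigma(s)$ have expected number at most $C/\eta\le C\eta^{-\gamma}$. In the others, a worst plant $x$ satisfies $\ell\le f(x)\le\phi(s)$. There are two cases.

- If $x\in U$, it is within $\eta/2$ of some $z\in Z$. Its runner lands in $C_z\cap B(z,D+\eta/2)$ with probability at least $c\eta^\gamma$. This follows from (4.7) if $g(z)=D$, and is immediate if $g(z)<D$.
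- If $x\notin U$, consider the continuous function $x\mapsto\lambda(\{y\in\Omega:f(y)<\ell\}\cap B(x,D))$. It is positive on the compact set $\{x\in\Omega\setminus U:f(x)=\ell\}$, which contains no local minimum. For small $c_0$ it is therefore bounded below on $\{x\in\Omega\setminus U:\ell\le f(x)\le\phi(s)\}$.

In both cases $b_{t+1}<\ell$ with probability at least $c\eta^\gamma$. After that, the best plant never returns to $U$. So each of the finitely many levels $\ell>f^*$ contributes at most $C\eta^{-\gamma}$.

Finally, suppose that $t<T_\varepsilon$ and the best plant is in a well of level $f^*$. By (4.3), $t<\sigma(\varepsilon/K)$. Lemma 4.6 bounds the expected number of these generations by $C/\varepsilon$. □

The final approach to the minimum can be described more precisely. We use Harris' theorem in the following form (Hairer and Mattingly [6], Theorem 1.2). Let $Q$ be a Markov kernel and $V\ge0$ a measurable function with $QV\le aV+C$ for some $a\in(0,1)$. Suppose that for every large $L$ there are $c_L>0$ and a probability measure $\mu_L$ with $Q(\xi,\cdot)\ge c_L\mu_L$ whenever $V(\xi)\le L$. Then $Q$ has a unique invariant probability measure $\pi$, and for some $\kappa<1$,

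$$\|Q^k(\xi,\cdot)-\pi\|_{\rm TV}\le C\kappa^k(1+V(\xi)).\tag{5.1}$$

Below, populations are unordered $m$-tuples.

**Theorem 5.2.** *Suppose that Algorithm 1 converges and that $f$ has a unique global minimum $x^*$, interior to $\Omega$. Suppose also that*

$$f(x^*+x)-f^*=(1+o(1))\,q(x)\qquad(x\to0),$$

*where $q$ is continuous, positive away from $0$, and positively homogeneous of degree $\nu>0$. Then the law of*

$$\frac tR\,(P_t-x^*)$$

*converges in total variation to a probability measure $\pi$ on populations of nonzero points. The measure $\pi$ depends only on $n,q,m,\alpha$ and $n_{\max}$. In particular, $(t/R)^\nu(b_t-f^*)$ converges in law to a random variable with values in $(0,\infty)$.*

*Proof.* We may take $x^*=0$, $f^*=0$ and $R=1$. Rescaling space multiplies $q$ by a constant, which affects neither rankings nor fitness.

*Step 1: a limiting process.* Let $\mathcal X$ be the set of populations of $m$ nonzero points of $\mathbb R^n$ with distinct $q$-values. For $\xi\in\mathcal X$, compute $N_i$ by (2.1) with $q$ in place of $f$. The mean number of runners, $e(N)=\mathbb E\max\{1,\lceil n_{\max}N\zeta'\rceil\}$, is continuous in $N$.

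Let $(Y_u)_{u\ge0}$ be the jump process on $\mathcal X$ in which the worst point is replaced by $y$ with rate density

$$\Lambda(\xi,y)=\mathbf 1\{q(y)<\max_jq(\xi_j)\}\sum_{i=1}^m\frac{e(N_i)}{\omega(1-N_i)}\,|y-\xi_i|^{1-n}.$$

Write $[y]=q(y)^{1/\nu}\asymp|y|$, $\overline\xi=\max_i[\xi_i]$ and $\underline\xi=\min_i[\xi_i]$. Then

$$\Lambda(\xi,y)\ge c\,\overline\xi^{\,1-n}\ \text{ if }[y]<\overline\xi,\qquad\int_{[y]\le s}\Lambda(\xi,y)\,dy\le Cs.\tag{5.2}$$

The total rate is at most $C\overline\xi$ and $\overline Y_u$ is nonincreasing, so there is no explosion.

Since $\Lambda(a\xi,ay)=a^{1-n}\Lambda(\xi,y)$, the process $(aY_{au})$ has the law of $Y$ started from $aY_0$. Let $Q(\xi,\cdot)$ be the law of $2Y_1$ given $Y_0=\xi$. By induction,

$$Q^k(\xi,\cdot)\text{ is the law of }2^kY_{2^k-1}.\tag{5.3}$$

We verify the hypotheses of Harris' theorem with $V(\xi)=\overline\xi^{\,1/2}+\underline\xi^{-1/2}$. While $\overline Y\in(a/2,a]$, points with $[y]\le a/2$ arrive at rate at least $ca$, and $m$ of them end this period. Its mean length is thus at most $C/a$. Summing over $a=2s,4s,\dots$ and using Markov's inequality gives $\Pr(\overline Y_1>s)\le C/s$ from every initial state. By (5.2), a new point with $[y]\le s$ appears by time $1$ with probability at most $Cs$. Integrating these tails gives

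$$\mathbb E\,\overline Y_1^{1/2}\le C,\qquad\mathbb E\,\underline Y_1^{-1/2}\le\underline\xi^{-1/2}+C.$$

Hence $QV\le2^{-1/2}V+C$.

If $V(\xi)\le L$, then $L^{-2}\le\underline\xi\le\overline\xi\le L^2$. Consider paths with exactly $m$ jumps in $[0,1]$, all into $\{[y]<L^{-2}\}$. Before each of these jumps an original point is still present, so $\Lambda\ge c_L$ on this set. The total rate never exceeds $CL^2$. Therefore $Q(\xi,\cdot)\ge c_L\mu_L$, where $\mu_L$ is the law of $m$ independent uniform points in $\{[y]<2L^{-2}\}$. So (5.1) holds, and it defines $\pi$.

*Step 2: tightness.* Let $\mathcal K_\delta\subset\mathcal X$ be the compact set defined by $\delta\le|\xi_i|\le1/\delta$ for all $i$ and $|q(\xi_i)-q(\xi_j)|\ge\delta$ for $i\ne j$. We claim that, for fixed $A\ge1$,

$$\lim_{\delta\to0}\limsup_{T\to\infty}\Pr\big(TP_t\notin\mathcal K_\delta\text{ for some }\lfloor T\rfloor\le t\le AT\big)=0.\tag{5.4}$$

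The level $0$ is regular, and by Lemma 4.2 the population almost surely lies in its well at all large times. Apply Lemma 4.6 with $s=L/(KT)$, Markov's inequality and (4.3). Outside an event of probability $C/L+o(1)$, all plants from time $\lfloor T\rfloor$ on satisfy $|x|\le L/T$.

An initial plant lies in this ball with probability $o(1)$. By (3.2), the expected number of runners landing in it by time $AT$ is at most $CAL$. For the ball $|x|\le\delta/T$, the bound is $CA\delta$.

Since $\lambda\{q\le a\}$ is proportional to $a^{n/\nu}$,

$$\chi_L(\delta):=\sup_a\lambda\{y:|y|\le L,\ |q(y)-a|<\delta\}\longrightarrow0\qquad(\delta\to0).\tag{5.5}$$

Reveal the runners one at a time and apply (3.2) twice. The expected number of pairs landing in $\{|x|\le L/T\}$ by time $AT$ with $|q(Tx)-q(Tx')|<\delta$ is at most $CA^2L\chi_L(\delta)^{1/n}$. Letting $T\to\infty$, then $\delta\to0$, then $L\to\infty$ proves (5.4).

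*Step 3: one generation.* We show that, uniformly in $\xi\in\mathcal K_\delta$, the law of $TP_{t+1}$ given $TP_t=\xi$ and the law of $Y_{1/T}$ given $Y_0=\xi$ are at total variation distance $o(1/T)$.

We have $T^\nu f(y/T)\to q(y)$ uniformly on bounded sets. For large $T$, the functions $f$ and $q$ therefore rank the plants alike, and the fitness values they give differ by $o(1)$. Because the global minimum is unique and its level is regular, a rescaled runner can be selected only in a fixed ball $|y|\le C_\delta$. For large $T$, a rescaled runner of plant $i$ has on that ball the density

$$\frac{|y-\xi_i|^{1-n}}{T\,\omega\,(1-N_i)},$$

where $N_i$ is now computed from $f$.

Two or more runners land in the ball with probability $O(T^{-2})$. The same bound holds for two or more jumps of $Y$ in time $1/T$. By (5.5), the sets of rescaled points that beat the worst plant under $f$ and under $q$ differ by volume $o(1)$. By (3.2), this difference is hit with probability $o(1/T)$. So, up to $o(1/T)$, both laws replace the worst point by $y$ with density $\Lambda(\xi,y)/T$ and otherwise leave $\xi$ unchanged.

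*Step 4: conclusion.* Fix $k$ and put $T=t/2^k$. Start $Y$ from $TP_{\lfloor T\rfloor}$, which almost surely lies in $\mathcal X$. Couple each subsequent generation optimally with a time interval of length $1/T$ of $Y$. There are $O(T)$ generations up to time $t$. By Step 3, and by (5.4) with $A=2^k$, the coupling succeeds throughout with probability tending to $1$.

The elapsed time for $Y$ is $2^k-1+O(1/T)$. Since $\overline Y_0$ is tight, a jump in the last $O(1/T)$ has probability $o(1)$. As $tP_t=2^kTP_t$, (5.1) and (5.3) give, for every $\delta$,

$$\limsup_{t\to\infty}\|{\rm law}(tP_t)-\pi\|_{\rm TV}\le\limsup_{T\to\infty}\Pr(TP_{\lfloor T\rfloor}\notin\mathcal K_\delta)+C_\delta\kappa^k.$$

Let $k\to\infty$ and then $\delta\to0$, using (5.4) with $A=1$. The last assertion follows from the local uniform convergence of $T^\nu f(\cdot/T)$. The limit variable is $\min_iq(\xi_i)$ with $\xi$ distributed as $\pi$. □

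## 6. Illustration

In all the examples the initial plants are independent and uniform.

**Example 6.1.** Let $f$ be a positive definite quadratic whose minimum is interior to a convex set $\Omega$. Then $D=0$, and PPA converges for every $R$, as noted in [2]. By Theorem 5.2, $t^2(b_t-f^*)/R^2$ has a limit law on $(0,\infty)$ in every dimension.

For steps uniform in a ball, (3.2) gives $\Pr(T_\varepsilon\le t)\le C(t+1)\varepsilon^n$, so the error in $f$ is at best of order $t^{-2/n}$. For $n\ge2$, replacing (2.2) by a uniform step therefore changes the exponent.

**Example 6.2.** Let $\Omega$ be the closed ball of radius $4$ about $0$, and let $e$ be a unit vector. Consider

$$f_1(x)=\min\{|x|^2,\ |x-2e|^2-1\},\qquad f_2(x)=\min\{|x|^2,\ 1-|x|\}.$$

For both functions, $0$ is the only non-global local minimum, its level is regular, and $D=1$. Take $R=1$.

For $f_1$ and small $s$, the set $E_0(s)$ is the lens $B(0,1+s)\cap B(2e,\sqrt{1+s^2})$, of volume $\asymp s^{(n+1)/2}$. By Theorem 4.9, an algorithm in $\mathcal A(\beta,1)$ converges if and only if $\beta\ge(n+1)/2$. So PPA converges only for $n=1$, whereas uniform steps succeed for every $n$. The short runners that make PPA fast in Example 6.1 also pull it into the trap before it can jump out.

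For $f_2$ we have $v_0(s)\asymp s$, and PPA converges in every dimension. Thus, for $n\ge2$, no condition on $R$ and $D$ alone can decide convergence from a random start.

**Example 6.3.** Let $k\ge1$ be an integer, $\Omega=[0,k+2]\times[-1,1]^{n-1}$, and

$$f(x)=\min\{\sin^2\pi x_1,\ k+1-x_1\}+x_2^2+\dots+x_n^2.$$

The non-global local minima are $z_j=(j,0,\dots,0)$ for $0\le j\le k$. They form one regular level, with $g(z_j)=k+1-j$. Hence $D=k+1$.

Let $n=1$. For $R\ge1$ these minima form one cluster, and $z_k$ leaks. For $R<1$ none of them leaks. So PPA converges if and only if $R\ge1$, however large $D$ is. For $n\ge2$ the clusters are singletons, and PPA fails with positive probability for every $R<k+1$.

## 7. Conclusion

When the levels at which the search can stall are regular, the integral test (4.4) decides whether randomly initialized PPA converges, for every runner length. For Morse problems with simple contact in dimension at least two, the expected running time grows as $(R-D)^{-(n+1)/2}$ near the threshold. At a unique, interior, asymptotically homogeneous global minimum, a convergent PPA approaches at rate $1/t$ and its rescaled population has a limit law.

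Theorem 4.9 does not cover non-isolated minima, or minima at which $f$ grows at different orders in different directions, when they lie on a level in $\mathcal L$. For those we have only the worst-case criterion of Proposition 4.3. Extending the test to such minima and computing $\pi$ explicitly remain open.
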